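\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{criterion}[theorem]{Criterion}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\OO}{\mathcal O}
\newcommand{\KK}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\newcommand{\nm}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\leak}{leak}

\title{A Critical Dispersion Order for the (Null-)Controllability of Schr\"odinger-Type Equations with Markov-Switched Control Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

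\begin{document}
\maketitle

\begin{abstract}
We consider the equation $\partial_tX+\ii(-\Delta)^{m/2}X=1_{\omega_{\gamma_t}}u$ on a closed connected Riemannian manifold. The control region is selected by a finite Markov chain $\gamma$, and the controls are non-anticipating with finite mean energy. We assume that each region satisfies the geometric control condition, that none is dense, that their closures have no common point and that all transition rates are positive. We prove that the order $m=2$ is then critical. For $1\le m<2$, approximate null-controllability fails in every time. For $m>2$, exact null-controllability holds in every time. The Schr\"odinger equation is approximately controllable in every time, although no nonzero state can be steered exactly to zero in any time. Two-sided estimates of the cost of controls are given for $m\ge2$.
\end{abstract}

\section{Introduction}

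We deal with a class of infinite-dimensional piecewise deterministic processes (see \cite{Davis}) of switch type. The mode $\gamma$ is an uncontrolled Markov chain. The state $X$ is continuous in time and solves a dispersive equation whose control acts on a region $\omega_{\gamma_t}$ determined by the current mode. The controller sees the mode but does not know when it will change. Suppose that the equation is exactly controllable, as fast as one wishes, from each region separately. We ask whether it can still be controlled when the regions are switched at random.

A typical situation is that of an actuator which covers the whole space except for a small blind spot, the spot jumping among finitely many positions which together cover the space. Another one is that of two actuators on disjoint arcs of a ring, only one of which is available at a time. For the Schr\"odinger equation, both problems are easy if the path of $\gamma$ is known in advance. When $N$ jumps occur before time $T$, some sojourn lasts at least $T/(N+1)$. Acting during this sojourn costs at most $C\exp(C(N+1)/T)$ (see \cite{Miller04}), and this variable has moments of all orders. The difficulty therefore comes from non-anticipativity.

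In finite dimension, the controllability of Markov switch systems was studied by Goreac and Martinez \cite{GM}. They exhibit two necessary conditions. The first is the controllability of each frozen system. The second is the absence of subspaces in which the dual process can hide from the observation by using its jumps. For continuous switching, under a commutation assumption, they show that the first condition is sufficient \cite[Criterion 4]{GM}. A general criterion for a bounded number of jumps is given in \cite{GGR}. An example with uncontrollable modes in \cite{Goreac} separates approximate from exact null-controllability. By contrast, L\"u and Wang \cite{LW} have recently proved that these two notions coincide for finite-dimensional Brownian systems with constant coefficients. The algebraic criteria in these works rest on sequences of subspaces that become stationary for reasons of dimension.

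For a fixed region, the geometric control condition of \cite{RT,BLR} implies exact controllability in every time for the Schr\"odinger equation \cite{Lebeau} and for its fractional versions of order $m>1$ \cite{Macia}. Time-dependent actuators have been considered when the switching is chosen by the controller \cite{Zuazua}, when it is prescribed \cite{LLTT}, for intermittent damping \cite{HST}, and for the heat equation with an unknown switching mode \cite{LZ}. Randomly switched parabolic equations without control are studied in \cite{LMR}. The exact controllability result of \cite{Lu} for stochastic Schr\"odinger equations uses an additional control in the noise term. We are not aware of earlier results on the problem described above.

Our answer depends on the order $m$ of the operator $(-\Delta)^{m/2}$. We work on a closed connected manifold under two assumptions. Assumption (G) is the geometric control condition for each region. Assumption (D) requires that the closures of the regions have no common point, that no region is dense and that all transition rates are positive. Under (G) and (D), for every $T>0$ and however small the rates are, we obtain the following.
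\begin{center}
\begin{tabular}{l|c|c|c}
 & $1\le m<2$ & $m=2$ & $m>2$\\ \hline
approximate controllability & no & yes & yes\\
approximate null-controllability & no & yes & yes\\
states that can be steered exactly to $0$ & only $0$ & only $0$ & all
\end{tabular}
\end{center}
The positive assertions use only (G) and the negative ones only (D). We also estimate the cost $\KK(T,\varepsilon)$ of steering the unit ball to within $\varepsilon$ of the origin. For $m=2$ and small $\varepsilon$,
\[
(\log(1/\varepsilon))^{\exp(-c_2T)}\le\log\KK(T,\varepsilon)\le(\log(1/\varepsilon))^{\exp(-c_1T)}.
\]
For $m>2$ and small $T$, the quantity $\log\KK(T,0)$ is of exact order $(T\log(1/T))^{-1/(m-2)}$.

Here is a heuristic explanation. A wave packet of frequency $L$ travels at speed $L^{m-1}$. To avoid the active region, it needs a jump of the mode in each time window of length about $L^{1-m}$. A martingale carried by such unlikely paths grows at the exponential rate $L^{m-1}\log L$. On the other hand, frequencies of order $L$ can conceal an amplitude of at most $e^{CL}$ from an open set. One is thus led to the equation
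\begin{equation}\label{ode0}
L'=L^{m-1}\log L .
\end{equation}
Its doubling time tends to zero exactly when $m\ge2$, and its solutions blow up exactly when $m>2$. These are the two thresholds in the table.

The paper is organized as follows. Section \ref{S2} contains the model, the duality statement and the three classical facts on the Laplacian that we use. In Subsection \ref{Snec} we construct dual solutions that are unobserved, or almost unobserved. Restarting the dual process at each jump is an idea taken from \cite[Proposition 2]{GM} and \cite[Proposition 13]{GGR}. With an unbounded generator, it loses derivatives at each jump. We remove this loss by truncating the propagator and using time-dependent spectral weights. In Subsection \ref{Ssuf} we prove that a poorly observed dual solution must grow at the speed predicted by \eqref{ode0}. The passage from a resolvent estimate to a time window follows \cite{BZ,Miller05}. The final iteration is of Lebeau--Robbiano type \cite{LR,Miller10}; logarithmic borderline cases of that iteration were studied, for parabolic equations, in \cite{DM}. Here the equation is conservative, and the smoothing comes from the small probability of frequent jumps. Section \ref{S4} gathers the equivalent criteria, the cost estimates and some examples. Open questions are listed in Section \ref{S5}.

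\section{A Region-Switch Markov Model}\label{S2}

\subsection{The Mode Process}

Let $E$ be a finite set and $\gamma$ a c\`adl\`ag Markov chain on $E$ starting from a deterministic mode $\gamma_0$. Its transition rates are $\lambda_{jk}\ge0$, with $\lambda_{jj}=0$. We set $\lambda_j=\sum_k\lambda_{jk}$ and $\bar\lambda=\max_j\lambda_j$. The completed natural filtration is $(\F_t)_{t\ge0}$. If $N^k$ counts the jumps into $k$, the compensated martingale measures are
\[
q^k(dt)=dN^k_t-\lambda_{\gamma_{t-}k}\,dt .
\]
The number of jumps in a bounded interval is stochastically dominated by a Poisson variable, so it has all exponential moments. Given $\F_t$, the probability of a jump in $(t,t+\delta]$ is at most $\bar\lambda\delta$. Since a jump at a fixed time has probability zero, $\F_T$ is generated by the $\F_t$ with $t<T$.

\subsection{Switch Dispersive Model}

Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, and $H=L^2(M;\mathbb C)$. For $m\ge1$ we set
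\[
\Lambda=\sqrt{-\Delta},\qquad P=\Lambda^m,\qquad U(t)=e^{-\ii tP}.
\]
The spectral projector of $\Lambda$ on $(\mu,\infty)$ is $\Pi_{>\mu}$. We write $\|v\|$ for the norm of $H$, $\|v\|_\omega=\|1_\omega v\|$, and $\nm V=(\E\|V\|^2)^{1/2}$ for an $H$-valued random variable $V$.

Given nonempty open sets $\omega_j\subset M$, $j\in E$, we consider the system
\begin{equation}\label{sys}
dX_t=\bigl(-\ii PX_t+1_{\omega_{\gamma_t}}u_t\bigr)\,dt,\qquad X_0=x\in H,
\end{equation}
that is, $X_t=U(t)x+\int_0^tU(t-s)1_{\omega_{\gamma_s}}u_s\,ds$. A control on $[0,T]$ is admissible if it is $H$-valued, progressively measurable and
$\|u\|_{\mathcal U}^2:=\E\int_0^T\|u_t\|^2dt<\infty$. We will refer to the following assumptions.
\begin{itemize}
\item[(G)] Every unit-speed geodesic $\R\to M$ meets each of the sets $\omega_j$.
\item[(D)] $\bigcap_{j\in E}\overline{\omega_j}=\emptyset$, no $\omega_j$ is dense in $M$, and $\lambda_{jk}>0$ whenever $j\ne k$.
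\end{itemize}

\begin{definition}
A state $x$ is null-controllable in time $T$ if $X_T=0$ a.s.\ for some admissible control. It is approximately null-controllable if $\inf_u\nm{X_T}=0$. The system has one of these properties if every state has it. The system is approximately controllable in time $T$ if $\inf_u\nm{X_T-V}=0$ for every $x\in H$ and every $V\in L^2(\F_T;H)$. For $\varepsilon\ge0$, the cost is
\[
\KK(T,\varepsilon)=\sup_{\|x\|\le1}\inf\{\|u\|_{\mathcal U}:\nm{X_T}\le\varepsilon\}\in[0,\infty].
\]
\end{definition}

A \emph{dual solution} on $[s,T]$ is a c\`adl\`ag process $Y$ such that $U(-t)Y_t$ is a square-integrable martingale. Equivalently, $Y_t=U(t-T)\E[Y_T|\F_t]$ with $Y_T\in L^2(\F_T;H)$. Its observation is
\[
\OO(Y)=\Bigl(\E\int_s^T\|Y_t\|_{\omega_{\gamma_t}}^2dt\Bigr)^{1/2}.
\]
The function $t\mapsto\nm{Y_t}$ is non-decreasing, and $f(\Lambda)Y$ is again a dual solution for every bounded function $f$. The next statement is the counterpart of \cite[Theorem 1]{GM}.

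\begin{proposition}\label{dual}
(i) For every admissible control and every dual solution on $[s,T]$,
\begin{equation}\label{duality}
\E\langle X_T,Y_T\rangle=\E\langle X_s,Y_s\rangle+\E\int_s^T\langle u_t,1_{\omega_{\gamma_t}}Y_t\rangle\,dt .
\end{equation}

(ii) The system is approximately controllable in time $T$ if and only if the only dual solution on $[0,T]$ with $\OO(Y)=0$ is zero.

(iii) If $\|Y_0\|\le K\OO(Y)+\varepsilon\nm{Y_T}$ for all dual solutions on $[0,T]$, then $\KK(T,\varepsilon)\le K$.
\end{proposition}

\begin{proof}
Assertion (i) follows from Duhamel's formula and $\E[Y_T|\F_t]=U(T-t)Y_t$. For $x=0$, it shows that the adjoint of $u\mapsto X_T$ is $Y_T\mapsto1_{\omega_\gamma}Y$. This gives (ii).

For (iii), let $\|x\|\le1$. The linear form $(1_{\omega_\gamma}Y,Y_T)\mapsto\langle Y_0,x\rangle$ is dominated by the seminorm $(v,V)\mapsto K\|v\|_{\mathcal U}+\varepsilon\nm V$. By the Hahn--Banach theorem, there are $u$ and $V$ with $\|u\|_{\mathcal U}\le K$, $\nm V\le\varepsilon$ and
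\[
\langle x,Y_0\rangle=\E\langle V,Y_T\rangle-\E\int_0^T\langle u_t,1_{\omega_{\gamma_t}}Y_t\rangle\,dt
\]
for all $Y$. By \eqref{duality}, $X_T=V$.
\end{proof}

\subsection{Three Facts on the Laplacian}\label{Sfacts}

We use the convention $\hat f(x)=\int_\R f(\xi)e^{\ii x\xi}d\xi$. Unless stated otherwise, constants may depend on $M$, $m$, the regions, the rates and the length $r>0$ chosen below.

\medskip\noindent\textbf{Finite speed of propagation.} For a bounded, continuous, even function $f$, we set
\[
\leak(f)=\sup\{\|1_{Q'}f(\Lambda)1_Q\|:Q,Q'\subset M\text{ Borel},\ \dist(Q,Q')>r\}.
\]
Adding a constant to $f$ does not change this quantity. If the distribution $\hat f$ is supported in $[-r,r]$, then $\leak(f)=0$ (see \cite{CGT}). In particular, this applies to $f(\xi)=\cos(x\xi)$ for $|x|\le r$.

Suppose now that $f$ is even, holomorphic near the strip $|\operatorname{Im}\zeta|\le h$ and tends to zero at infinity in this strip. Suppose also that $\int_\R|f(\xi+\ii y)|d\xi\le I$ for $|y|\le h$. Shifting the contour gives $|\hat f(x)|\le Ie^{-h|x|}$. Since $f(\Lambda)=\frac1{2\pi}\int\hat f(x)\cos(x\Lambda)dx$, we get
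\begin{equation}\label{leak}
\leak(f)\le\frac{I}{\pi h}e^{-hr}.
\end{equation}

\medskip\noindent\textbf{Resolvent estimate.} If every geodesic meets the open set $\omega$, there are $C,\nu_0>0$ such that
\begin{equation}\label{res}
\|v\|\le\frac C\nu\|(\Lambda^2-\nu^2)v\|+C\|v\|_\omega,\qquad\nu\ge\nu_0,\ v\in H^2(M).
\end{equation}
This is the stationary form of the theorem of \cite{RT,BLR} (see \cite{BZ,Miller05}). We recall the reason. A normalized sequence violating \eqref{res} has a semiclassical defect measure which is a probability on the unit cotangent bundle, is invariant under the geodesic flow and gives no mass to the fibers over $\omega$ (see \cite[Chapter 5]{Zworski}). No such measure exists.

\medskip\noindent\textbf{Interpolation inequality.} For every nonempty open set $\omega$ and every $\alpha>0$, there are $C>0$ and $\theta\in(0,1)$ such that every finite sum $v$ of eigenfunctions satisfies
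\begin{equation}\label{interp}
\|v\|\le C\|v\|_\omega^{\theta}\,\|e^{\alpha\Lambda}v\|^{1-\theta}.
\end{equation}
Indeed, the inequality of Lebeau and Robbiano (\cite{LR}, see also \cite{JL}) states that smooth solutions of $(\partial_s^2+\Delta)F=0$ on $[0,\alpha]\times M$ with $F(0,\cdot)=0$ obey
\[
\|F\|_{H^1((\alpha/4,3\alpha/4)\times M)}\le C\|\partial_sF(0,\cdot)\|_\omega^\theta\,\|F\|_{H^1((0,\alpha)\times M)}^{1-\theta}.
\]
One applies it to $F(s)=\Lambda^{-1}\sinh(s\Lambda)v$. Note that \eqref{interp} remains true if $\theta$ is decreased.

\section{Explicit Geometric Conditions}\label{S3}

\subsection{Necessary Conditions}\label{Snec}

Throughout this subsection we assume (D). The continuous function $\max_j\dist(\cdot,\omega_j)$ is positive on $M$. Hence, for every small enough $r>0$, there is a Borel partition $(Q_j)_{j\in E}$ of $M$ such that
\begin{equation}\label{part}
\dist(Q_j,\omega_j)\ge3r\quad\text{for all }j,\qquad Q_{\gamma_0}=\{\dist(\cdot,\omega_{\gamma_0})\ge3r\},
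\end{equation}
and $Q_{\gamma_0}$ has positive measure. We fix such an $r$ and such a partition.

\subsubsection{A Truncated Propagator}

Let $\psi$ be an even Schwartz function such that $\hat\psi$ is supported in $[-r,r]$ and equals $1$ on $[-r/2,r/2]$. For $\tau\ge0$, we define
\[
a_\tau=e^{-\ii\tau|\cdot|^m}*\psi,\qquad b_\tau(\xi)=\partial_\tau a_\tau(\xi)+\ii|\xi|^ma_\tau(\xi).
\]
Then $a_\tau$ is even, $a_0=1$, $|a_\tau|\le\|\psi\|_{L^1}$ and $\leak(a_\tau)=0$. The function $b_\tau$ is the error made by using $a_\tau(\Lambda)$ in place of $U(\tau)$. We write
\[
\langle\xi\rangle=2+|\xi|,\qquad p(\xi)=\frac{2m^2}{r}\langle\xi\rangle^{m-1}\log\langle\xi\rangle .
\]

\begin{lemma}\label{trunc}
There is a constant $C$ such that $|b_\tau(\xi)|\le Ce^{\tau p(\xi)}$ for all $\tau,\xi\ge0$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{b}
b_\tau(\xi)=\ii\int_\R(\xi^m-|\xi-\eta|^m)e^{-\ii\tau|\xi-\eta|^m}\psi(\eta)\,d\eta .
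\end{equation}
Since $|\xi^m-|\xi-\eta|^m|\le C\langle\xi\rangle^{m-1}\langle\eta\rangle^m$, this gives $|b_\tau(\xi)|\le C\langle\xi\rangle^{m-1}$. The claim follows if $\xi\le1$ or if $x:=m\tau\xi^{m-1}>r/2$. It remains to prove that $b_\tau(\xi)$ is bounded when $\xi>1$ and $x\le r/2$.

Set $h=1/\xi$ and write $g(s)=1-(1-s)^m=ms+s^2g_1(s)$, where $g_1$ is real and smooth on $[-1/2,1/2]$. For $|\eta|\le\xi/2$, the integrand in \eqref{b} equals
\[
\xi^me^{-\ii\tau\xi^m}e^{\ii x\eta}G(h,\eta)\psi(\eta),\qquad G(h,\eta)=g(h\eta)\exp\Bigl(\frac{\ii x}{m}h\eta^2g_1(h\eta)\Bigr).
\]
Fix an integer $J\ge m$. Taylor's formula in $h$ gives
\[
G(h,\eta)=\sum_{l<J}h^lG_l(\eta)+O\bigl(h^J\langle\eta\rangle^{2J}\bigr),
\]
uniformly for $|h\eta|\le1/2$ and $0\le x\le r/2$. The $G_l$ are polynomials whose coefficients are bounded uniformly in $x$. They have no constant term, because $G(h,0)=0$.

The remainder contributes $O(\xi^{m-J})$ to \eqref{b}. As $\psi$ is a Schwartz function, the region $|\eta|>\xi/2$ contributes $O(1)$, both to \eqref{b} and to the integrals of the polynomial terms. Finally, $\int_\R G_l(\eta)e^{\ii x\eta}\psi(\eta)d\eta$ is a combination of derivatives of positive order of $\hat\psi$ at $x$. All of these vanish.
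\end{proof}

\subsubsection{Hidden Dual Solutions}

A \emph{weight} on $[s,T]$ with constant $D$ is a bounded, continuous, positive function $w_t(\xi)$ on $[s,T]\times\R$, even in $\xi$, such that
\begin{equation}\label{weight}
e^{(t-\tau)p(\xi)}w_\tau(\xi)\le Dw_t(\xi),\qquad s\le\tau\le t\le T,\ \xi\in\R .
\end{equation}

\begin{proposition}\label{hide}
Let $0\le s<T$, let $w$ be a weight on $[s,T]$ with constant $D$, and let $j\in E$ and $z\in L^2(Q_j)$. There is a dual solution on $[s,T]$ such that
\[
Y_s=1_{\{\gamma_s=j\}}w_s(\Lambda)z,\qquad\nm{Y_T}\le C\|w\|_\infty\|z\|,\qquad\OO(Y)\le C\sup_t\leak(w_t)\,\|z\| .
\]
The constant $C$ depends on $w$, $s$ and $T$ only through $D$ and an upper bound for $T$.
\end{proposition}

\begin{proof}
We omit the argument $\Lambda$ in the multipliers and set $\varrho=\sup_t\leak(w_t)$.

\underline{Step 1.} We describe the motion between two jumps. Let $\sigma\in[s,T]$, $j\in E$ and $z\in L^2(Q_j)$ be arbitrary. By Lemma \ref{trunc} and \eqref{weight}, the operators
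\[
c(t,\tau)=(b_{t-\tau}w_\tau/w_t)(\Lambda),\qquad\tau\le t,
\]
have norm at most $CD$. They are strongly continuous in $(t,\tau)$. Thus the Volterra equation
\[
g(t)=c(t,\sigma)z-\int_\sigma^tc(t,\tau)1_{Q_j}g(\tau)\,d\tau
\]
has a unique continuous solution on $[\sigma,T]$, and $\|g(t)\|\le C\|z\|$. We put
\[
y(t)=a_{t-\sigma}w_\sigma z-\int_\sigma^ta_{t-\tau}w_\tau1_{Q_j}g(\tau)\,d\tau .
\]
Then $y(\sigma)=w_\sigma z$. The set $Q'=\{\dist(\cdot,\omega_j)<3r/2\}$ is at distance greater than $r$ from $Q_j$, and $1_{\omega_j}a_\tau=1_{\omega_j}a_\tau1_{Q'}$. Consequently,
\begin{equation}\label{ybounds}
\|y(t)\|\le C\|w\|_\infty\|z\|,\qquad\|y(t)\|_{\omega_j}\le C\varrho\|z\| .
\end{equation}
Each coefficient of $y$ in an eigenbasis of $\Lambda$ is of class $C^1$. Coefficient by coefficient, we have
\begin{equation}\label{yeq}
(\partial_t+\ii P)y(t)=w_tg(t)-w_t1_{Q_j}g(t)=\sum_{k\ne j}w_t1_{Q_k}g(t).
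\end{equation}
Finally, for $k\neq j$, we define
\[
z_k(t)=-\lambda_{jk}^{-1}e^{\lambda_j(t-\sigma)}1_{Q_k}g(t)\in L^2(Q_k),
\]
so that $\|z_k(t)\|\le C\|z\|$. All these objects are linear in $z$ and continuous in $(\sigma,t)$.

\underline{Step 2.} We construct the process. On $\{\gamma_s\ne j\}$ we set $Y=0$. On $\{\gamma_s=j\}$ we start from the triple $(s,j,z)$. When the current triple is $(\sigma,j,z)$, we set
\[
Y_t=e^{\lambda_j(t-\sigma)}y(t)
\]
until the next jump. If this jump occurs at time $t$ and leads to the mode $k$, the new triple is $(t,k,z_k(t))$. In particular, $Y_t=w_tz_k(t)$ at that time.

The process $Y$ is adapted and c\`adl\`ag. If $N$ is the number of jumps in $(s,T]$, the estimates \eqref{ybounds} give
\begin{equation}\label{Ybounds}
\|Y_t\|\le C^{N+1}\|w\|_\infty\|z\|,\qquad\|Y_t\|_{\omega_{\gamma_t}}\le C^{N+1}\varrho\|z\| ,
\end{equation}
where $z$ is again the initial datum. Between jumps, in the mode $j$, equation \eqref{yeq} reads
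\[
(\partial_t+\ii P)Y_t=-\sum_{k\ne j}\lambda_{jk}\bigl(w_tz_k(t)-Y_t\bigr).
\]
Therefore, coefficient by coefficient,
\[
d\bigl(U(-t)Y_t\bigr)=\sum_{k\neq\gamma_{t-}}U(-t)\bigl(w_tz_k(t)-Y_{t-}\bigr)\,q^k(dt),
\]
where $z_k(t)$ is computed from the triple in force just before $t$. The integrands are predictable and bounded by $C^{N+2}\|w\|_\infty\|z\|$. Since $N$ has all exponential moments, each coefficient is a square-integrable martingale. By \eqref{Ybounds}, $Y$ is a dual solution and satisfies the announced estimates.
\end{proof}

We now look for weights with a small leak.

\begin{lemma}\label{weights}
(i) Let $1\le m<2$ and $s<T$. There are weights $w^\varepsilon$ on $[s,T]$, $\varepsilon>0$, such that $\leak(w^\varepsilon_t)=0$ for all $t$, and $w_s^\varepsilon(\Lambda)\to I$ strongly as $\varepsilon\to0$.

(ii) Let $m\ge2$. There are constants $K,C>0$ with the following property. To every solution $L:[s,T]\to[2,\infty)$ of
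\begin{equation}\label{ode}
L'=KL^{m-1}\log L
\end{equation}
corresponds a weight with constant $1$ such that $\|w\|_\infty=e^{L(T)}$ and $\leak(w_t)\le C$. Moreover, the operator $e^{-L(s)}w_s(\Lambda)$ depends only on $L(s)$ and tends strongly to $I$ as $L(s)\to\infty$.
\end{lemma}

\begin{proof}
(i) Choose $\beta\in(m-1,1)$. Take a nonzero, real, even function supported in $[-r/2,r/2]$ and belonging to a Gevrey class of order in $(1,1/\beta)$. Let $\phi$ be the square of its Fourier transform, normalized by $\int\phi=1$. Then $\phi\ge0$ is even, $\hat\phi$ is supported in $[-r,r]$, and $\int e^{c|\eta|^\beta}\phi(\eta)d\eta<\infty$ for every $c>0$. We set
\[
w_t^\varepsilon=e^{-\varepsilon(T-t)|\cdot|^\beta}*\phi .
\]
Its leak is zero. By the subadditivity of $|\cdot|^\beta$, the ratio of $w^\varepsilon_t(\xi)$ to $e^{-\varepsilon(T-t)|\xi|^\beta}$ lies between two positive constants. Since $\beta>m-1$, we have $p(\xi)\le\varepsilon|\xi|^\beta+C_\varepsilon$, and \eqref{weight} follows. Lastly, $0<w_s^\varepsilon\le1$ and $w_s^\varepsilon\to1$ pointwise.

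(ii) Fix an integer $\ell\ge m/2$. There is $C_\ell>0$ such that $-\operatorname{Re}(x+\ii y)^{2\ell}\le C_\ell-x^{2\ell}/2$ for $x\in\R$ and $|y|\le1$. With $A=\max(1,(1+C_\ell)/r)$, we set
\[
w_t(\xi)=\exp\Bigl(L-L\Bigl(\frac{\xi}{AL}\Bigr)^{2\ell}\Bigr),\qquad L=L(t).
\]
We may apply \eqref{leak} with $h=AL$ and $I=CALe^{(1+C_\ell)L}$. This gives $\leak(w_t)\le C$. Writing $x=|\xi|/(AL)$, we have $\langle\xi\rangle\le AL(1+x)$, whence
\[
p(\xi)\le CL^{m-1}(\log L)(1+x)^m\le KL^{m-1}(\log L)(1+x^{2\ell})
\]
for a suitable $K$. On the other hand, $\partial_t\log w_t(\xi)=L'(1+(2\ell-1)x^{2\ell})$. Thus $\partial_t\log w_t\ge p$, which is \eqref{weight} with $D=1$. The remaining assertions follow from the formula for $w$.
\end{proof}

\begin{theorem}\label{nec}
Assume (D) and let $T>0$.

(i) If $1\le m<2$, every state that is approximately null-controllable in time $T$ vanishes a.e.\ outside $\overline{\omega_{\gamma_0}}$. In particular, the system is not approximately null-controllable.

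(ii) If $1\le m\le2$, the only state that is null-controllable in time $T$ is $x=0$.
\end{theorem}

\begin{proof}
(i) Let $x$ be approximately null-controllable and $z\in L^2(Q_{\gamma_0})$. Proposition \ref{hide} and Lemma \ref{weights}(i) provide a dual solution with $Y_0=w_0^\varepsilon(\Lambda)z$ and $\OO(Y)=0$. By \eqref{duality}, $|\langle x,Y_0\rangle|\le\nm{X_T}\,\nm{Y_T}$ for every control, so $\langle x,Y_0\rangle=0$. Letting $\varepsilon\to0$, we see that $x=0$ on $Q_{\gamma_0}$. We conclude by letting $r\to0$ in \eqref{part}.

(ii) Suppose that $X_T=0$ for an admissible control $u$. Fix $j\in E$, $z\in L^2(Q_j)$ and $s\in(0,T)$. We claim that
\begin{equation}\label{orth}
\E\bigl[1_{\{\gamma_s=j\}}\langle X_s,z\rangle\bigr]=0 .
\end{equation}
For every weight on $[s,T]$, Proposition \ref{hide} and \eqref{duality} give
\[
\bigl|\E\bigl[1_{\{\gamma_s=j\}}\langle X_s,w_s(\Lambda)z\rangle\bigr]\bigr|\le C\|u\|_{\mathcal U}\sup_t\leak(w_t)\,\|z\| .
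\]
If $m<2$, we use Lemma \ref{weights}(i) and let $\varepsilon\to0$. If $m=2$, the solution of \eqref{ode} is
\begin{equation}\label{Lexplicit}
L(t)=L(s)^{\exp(K(t-s))},
\end{equation}
and it exists on $[s,T]$ for every $L(s)\ge2$. With the weights of Lemma \ref{weights}(ii), the right-hand side above is bounded independently of $L(s)$. We divide by $e^{L(s)}$ and let $L(s)\to\infty$. This proves \eqref{orth}.

Since $\|X_s-U(s)x\|\le\int_0^s\|u_t\|dt$, equality \eqref{orth} and the Cauchy--Schwarz inequality yield
\[
\PP(\gamma_s=j)\,|\langle U(s)x,z\rangle|^2\le s\|z\|^2\,\E\int_0^s\|u_t\|^2dt .
\]
As $s\to0$, the right-hand side is $o(s)$. The rates being positive, $\PP(\gamma_s=j)\ge cs$ for small $s$. Hence $\langle x,z\rangle=0$. The sets $Q_j$ cover $M$, so $x=0$.
\end{proof}

\begin{remark}
Assertion (i) is sharp up to the boundary of $\omega_{\gamma_0}$. If $x\in L^2(\omega_{\gamma_0})$, take $u=-\delta^{-1}1_{[0,\delta]}x$. Then $\|X_T\|\le2\|x\|$ and $X_T\to0$ a.s.\ as $\delta\to0$. So $x$ is approximately null-controllable.
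\end{remark}

\subsection{Sufficient Conditions}\label{Ssuf}

In this subsection we assume (G) and $m\ge2$. Nothing is assumed on the rates or on the intersection of the regions. All constants are independent of $T$.

We make a new choice of $r$. Let $\omega_j'=\{\dist(\cdot,M\setminus\omega_j)>2r\}$. The unit vectors whose geodesic meets $\omega'_j$ form an open set, which increases to the whole unit tangent bundle as $r\downarrow0$. By compactness, we can fix $r>0$ such that every geodesic meets each $\omega_j'$. Thus \eqref{res} holds for these sets.

The first lemma gains a power of the frequency on a single short time window.

\begin{lemma}\label{window}
There are $T_0,C,\mu_0>0$ such that, for $\mu\ge\mu_0$ and $\delta=T_0\mu^{1-m}$, every dual solution $Z$ defined on $[t,t+\delta]$ satisfies
\[
\nm{\Pi_{>\mu}Z_t}^2\le\frac C\delta\,\E\int_t^{t+\delta}\|Z_s\|^2_{\omega'_{\gamma_s}}ds+\frac C\mu\nm{Z_{t+\delta}}^2 .
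\]
\end{lemma}

\begin{proof}
\underline{Step 1.} We prove that, for $z\in H$ and $j\in E$,
\begin{equation}\label{det}
\|\Pi_{>\mu}z\|^2\le\frac C\delta\int_0^\delta\|U(s)z\|_{\omega_j'}^2ds+\frac C\mu\|z\|^2 .
\end{equation}
Since $m\ge2$, we have $|\xi^m-\nu^m|\ge\nu^{m-2}|\xi^2-\nu^2|$ for $\xi\ge0$ and $\nu>0$. So \eqref{res} implies, for large $\mu$ and all $\kappa\ge\mu^m/2$,
\begin{equation}\label{resm}
\|v\|^2-C_1\mu^{2-2m}\|(P-\kappa)v\|^2\le C_1\|v\|^2_{\omega_j'},\qquad v\in D(P).
\end{equation}
Choose $\chi\in C_c^\infty(0,1)$ with $\int|\hat\chi|^2=1$, and define $T_0$ by $C_1T_0^{-2}\int x^2|\hat\chi(x)|^2dx=1/2$. Let $\vartheta:\R\to[0,1]$ be Lipschitz, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. We apply \eqref{resm} to
\[
v_\kappa=\delta^{-1/2}\int_\R\chi(s/\delta)e^{\ii\kappa s}U(s)z\,ds=\delta^{1/2}\hat\chi(\delta(\kappa-P))z,
\]
multiply by $\vartheta(\kappa/\mu^m)$ and integrate in $\kappa$. By Plancherel's theorem, the right-hand side is at most $C\delta^{-1}\int_0^\delta\|U(s)z\|^2_{\omega'_j}ds$. The left-hand side equals $\langle F(\Lambda)z,z\rangle$, where
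\[
F(\xi)=\int_\R\vartheta\Bigl(\frac{\xi^m}{\mu^m}+\frac{x}{T_0\mu}\Bigr)|\hat\chi(x)|^2\Bigl(1-\frac{C_1x^2}{T_0^2}\Bigr)dx\ge\frac12\vartheta\Bigl(\frac{\xi^m}{\mu^m}\Bigr)-\frac C\mu .
\]
This gives \eqref{det}.

\underline{Step 2.} For $0\le s\le\delta$, we have $U(s)Z_t=\E[Z_{t+s}|\F_t]$. We split this conditional expectation according to whether $\gamma_{t+s}=\gamma_t$ or not. The second event has conditional probability at most $\bar\lambda\delta$. Hence, by the Cauchy--Schwarz inequality,
\[
\|U(s)Z_t\|^2_{\omega'_{\gamma_t}}\le2\E\bigl[\|Z_{t+s}\|^2_{\omega'_{\gamma_{t+s}}}\big|\F_t\bigr]+2\bar\lambda\delta\,\E\bigl[\|Z_{t+s}\|^2\big|\F_t\bigr].
\]
We insert this in \eqref{det}, written for $z=Z_t$ and $j=\gamma_t$, and take expectations. The lemma follows because $\delta\le T_0/\mu$ and $\nm{Z_\cdot}$ is non-decreasing.
\end{proof}

We will use about $L/\log L$ consecutive windows to turn this polynomial gain into an exponential one. This requires spectral weights that grow exponentially and yet are almost local.

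\begin{proposition}\label{growth}
There are $c_*,C_*>0$ and $L_*\ge2$ with the following property. Set
\[
\tau(L)=\frac{C_*L^{2-m}}{\log L}.
\]
If $L\ge L_*$, $0\le s\le T-\tau(L)$ and $Y$ is a dual solution on $[0,T]$, then
\[
\nm{Y_s}>e^L\OO(Y)\quad\Longrightarrow\quad\nm{Y_{s+\tau(L)}}\ge e^{c_*L}\nm{Y_s}.
\]
\end{proposition}

\begin{proof}
Let $a=r/4$, and let $\theta$ be an exponent for which \eqref{interp} holds with $\alpha=a/2$ for all the $\omega_j$. We set
\[
R=\frac L{3a},\qquad\mu=\frac{\theta R}8,\qquad\delta=T_0\mu^{1-m},\qquad N=\Bigl\lceil\frac{4aR}{\log R}\Bigr\rceil .
\]
All the estimates below are meant for $L$ large enough. We choose $C_*$ so that $(N+1)\delta\le\tau(L)$. Write $\OO=\OO(Y)$. There is a deterministic $t\in[s,s+\delta]$ such that
\begin{equation}\label{goodtime}
o:=\nm{1_{\omega_{\gamma_t}}Y_t}\le\delta^{-1/2}\OO .
\end{equation}

\underline{Step 1.} For $0\le n\le N$, we introduce the even functions
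\[
f_n(\xi)=\cosh\Bigl(\frac nNaR\tanh\frac\xi R\Bigr).
\]
For $\xi\ge0$, they satisfy $f_0=1$, $1\le f_n\le e^{aR}$ and
\begin{equation}\label{fn}
\frac{f_{n+1}(\xi)}{f_n(\xi)}\le e^{a\min(\xi,R)/N}\le R^{1/4},\qquad f_N(\xi)\ge\frac12e^{\alpha\min(\xi,R)} .
\end{equation}
In the strip $|\operatorname{Im}\zeta|\le1/2$, we have $|\tanh\zeta|\le1$, and $|\tanh\zeta\mp1|\le Ce^{-2|\operatorname{Re}\zeta|}$ when $\pm\operatorname{Re}\zeta\ge0$. Thus
\[
|f_n(\zeta)-\cosh(naR/N)|\le CRe^{aR}e^{-2|\operatorname{Re}\zeta|/R},\qquad|\operatorname{Im}\zeta|\le R/2 .
\]
By \eqref{leak} with $h=R/2$, we get $\leak(f_n)\le CRe^{-aR}$. Decomposing $v=1_{\omega_j}v+1_{M\setminus\omega_j}v$, we deduce
\begin{equation}\label{local}
\|f_n(\Lambda)v\|_{\omega_j'}\le e^{aR}\|v\|_{\omega_j}+CRe^{-aR}\|v\| .
\end{equation}

\underline{Step 2.} We go backward in time along $t_n=t+(N-n)\delta$ and set $W_n=\nm{f_n(\Lambda)Y_{t_n}}$. In particular, $W_0=\nm{Y_{t+N\delta}}$ bounds $\nm{Y_\cdot}$ at all earlier times. For $n<N$, let $Z=f_n(\Lambda)Y$. By \eqref{fn} and $\nm{Z_{t_{n+1}}}\le W_n$,
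\[
W_{n+1}\le e^{a\mu/N}W_n+R^{1/4}\nm{\Pi_{>\mu}Z_{t_{n+1}}}.
\]
Lemma \ref{window} and \eqref{local} give
\[
\nm{\Pi_{>\mu}Z_{t_{n+1}}}\le C\delta^{-1/2}e^{aR}\OO+CRe^{-aR}W_0+C\mu^{-1/2}W_n .
\]
It follows that
\[
W_{n+1}\le2e^{a\mu/N}W_n+e^{2aR}\OO+W_0 .
\]
We iterate this inequality. Since $a\mu=\theta aR/8$ and $N/R\to0$, we obtain
\begin{equation}\label{WN}
W_N\le2^Ne^{a\mu}\bigl(2W_0+e^{2aR}\OO\bigr)\le e^{\theta aR/4}\bigl(W_0+e^{2aR}\OO\bigr).
\end{equation}

\underline{Step 3.} Let $v=Y_t-\Pi_{>R}Y_t$. By \eqref{fn},
\[
\nm{e^{\alpha\Lambda}v}\le2W_N,\qquad\nm{Y_t-v}\le2e^{-\alpha R}W_N .
\]
We apply \eqref{interp} to $v$ with the region $\omega_{\gamma_t}$ and use H\"older's inequality. This yields
\[
\nm{Y_t}\le C\bigl(o+e^{-\alpha R}W_N\bigr)^\theta W_N^{1-\theta}+2e^{-\alpha R}W_N\le Ce^{-\theta\alpha R}W_N+Ce^{\alpha R}o .
\]
The last inequality is checked separately in the cases $o\le e^{-\alpha R}W_N$ and $o>e^{-\alpha R}W_N$. With \eqref{goodtime}, \eqref{WN} and $\alpha=a/2$, we arrive at
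\[
\nm{Y_s}\le\nm{Y_t}\le Ce^{-\theta aR/4}W_0+Ce^{2aR}\OO\le\frac12e^{-\theta L/15}\nm{Y_{s+\tau(L)}}+\frac12e^L\OO .
\]
The proposition follows with $c_*=\theta/15$.
\end{proof}

The proposition can be iterated. Let $L\ge L_*$ and $L_k=(1+c_*)^kL$. If its hypothesis holds at time $s$ with $L_k$, then it holds at time $s+\tau(L_k)$ with $L_{k+1}$. Suppose that $\sum_{k<n}\tau(L_k)\le T$. Then either $\|Y_0\|\le e^L\OO(Y)$ or $\nm{Y_T}\ge e^{L_n-L}\|Y_0\|$. We have proved that
\begin{equation}\label{iter}
\sum_{k<n}\tau(L_k)\le T\quad\Longrightarrow\quad\|Y_0\|\le e^L\OO(Y)+e^{-(L_n-L)}\nm{Y_T}.
\end{equation}

\begin{theorem}\label{suf}
Assume (G) and let $T>0$. If $m\ge2$, the system \eqref{sys} is approximately controllable in time $T$. If $m>2$, it is also null-controllable in time $T$, and $\KK(T,0)<\infty$.
\end{theorem}

\begin{proof}
Let $Y$ be a dual solution with $\OO(Y)=0$, and let $s<T$. Note that $\tau(L)\to0$ as $L\to\infty$, also when $m=2$. If $\nm{Y_s}>0$, Proposition \ref{growth} gives $\nm{Y_T}\ge e^{c_*L}\nm{Y_s}$ for all large $L$, which is impossible. Thus $\E[Y_T|\F_s]=0$ for all $s<T$, and $Y_T=0$. We conclude by Proposition \ref{dual}(ii).

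If $m>2$, then $\sum_{k\ge0}\tau(L_k)\le CL^{2-m}/\log L$. Letting $n\to\infty$ in \eqref{iter} and using Proposition \ref{dual}(iii), we get
\begin{equation}\label{upper}
\KK(T,0)\le e^L\qquad\text{whenever }L\ge L_*\text{ and }\frac{CL^{2-m}}{\log L}\le T .
\end{equation}
Such an $L$ exists for every $T>0$.
\end{proof}

\section{Equivalent Criteria, Cost of Controls and Examples}\label{S4}

Theorems \ref{nec} and \ref{suf} combine into the following.

\begin{criterion}\label{crit}
Assume (G) and (D), and let $m\ge1$ and $T>0$. Approximate controllability and approximate null-controllability of \eqref{sys} in time $T$ are each equivalent to $m\ge2$. Null-controllability in time $T$ is equivalent to $m>2$.
\end{criterion}

\subsection{The Cost of Controls}

The two halves of Section \ref{S3} are governed by the same equation \eqref{ode0}, up to a multiplicative constant. As a result, they give upper and lower bounds of the same form.

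\begin{theorem}\label{cost}
Assume (G) and (D), and let $m\ge2$. There are constants $0<c_1\le c_2$, independent of $T$ and $\varepsilon$, such that the following holds.

(i) If $m=2$, then for every $T>0$ and every small enough $\varepsilon>0$ (depending on $T$),
\[
(\log(1/\varepsilon))^{\exp(-c_2T)}\le\log\KK(T,\varepsilon)\le(\log(1/\varepsilon))^{\exp(-c_1T)} .
\]

(ii) If $m>2$, then for every small enough $T>0$,
\[
c_1\bigl(T\log(1/T)\bigr)^{-\frac1{m-2}}\le\log\KK(T,0)\le c_2\bigl(T\log(1/T)\bigr)^{-\frac1{m-2}} .
\]
The upper bounds require only (G), and the lower bounds only (D).
\end{theorem}

\begin{proof}
\underline{Upper bounds.} Let $m=2$, $c'=\log(1+c_*)$ and $c_1=c'/(4C_*)$. By comparison with an integral,
\[
\sum_{k<n}\tau(L_k)=\sum_{k<n}\frac{C_*}{\log L+kc'}\le\frac{C_*}{\log L}+\frac{C_*}{c'}\log\frac{\log L_n}{\log L}.
\]
This is at most $T$ if $\log L\ge2C_*/T$ and $L_n\le L^{\exp(2c_1T)}$. For the largest such $n$ and for large $L$,
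\[
L_n-L\ge\frac{L^{\exp(2c_1T)}}{1+c_*}-L\ge L^{\exp(c_1T)} .
\]
We choose $L=(\log(1/\varepsilon))^{\exp(-c_1T)}$. Then \eqref{iter} and Proposition \ref{dual}(iii) give $\KK(T,\varepsilon)\le e^L$.

If $m>2$, the conditions in \eqref{upper} hold for $L=c_2(T\log(1/T))^{-1/(m-2)}$, provided $c_2$ is large and $T$ is small.

\underline{Lower bounds.} Fix $z\in L^2(Q_{\gamma_0})$ with $\|z\|=1$. Let $L$ solve \eqref{ode} on $[0,T]$, and let $Y$ be the dual solution given by Proposition \ref{hide} and Lemma \ref{weights}(ii). If $L(0)$ is large, then $\langle z,Y_0\rangle\ge e^{L(0)}/2$. Applying \eqref{duality} with $x=z$, we obtain
\begin{equation}\label{lower}
e^{L(0)}\le C\bigl(\KK(T,\varepsilon)+\varepsilon e^{L(T)}\bigr),
\end{equation}
where $C$ depends on $T$ only through an upper bound.

If $m=2$, we take $L(0)=(\log(1/\varepsilon))^{\exp(-KT)}$. By \eqref{Lexplicit}, $\varepsilon e^{L(T)}=1$. Hence $\log\KK(T,\varepsilon)\ge L(0)-C$ for small $\varepsilon$, and the lower bound holds with $c_2=2K$.

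If $m>2$, the solution of \eqref{ode} exists and stays below $2L(0)$ on $[0,T]$ as soon as
\[
KT(2L(0))^{m-1}\log(2L(0))\le L(0).
\]
This is true for $L(0)=2c_1(T\log(1/T))^{-1/(m-2)}$, with $c_1$ and $T$ small. We conclude by \eqref{lower} with $\varepsilon=0$.
\end{proof}

\subsection{Examples}

\begin{example}[Two arcs]
Let $M$ be a circle, let $\omega_1,\omega_2$ be open arcs with disjoint closures, and let $\lambda_{12},\lambda_{21}>0$. Both (G) and (D) hold. For every $m>1$, each arc controls the equation exactly in arbitrarily small time. Under switching, the equation of order $3/2$ is not approximately null-controllable, the Schr\"odinger equation is only approximately controllable, and the fourth-order Schr\"odinger equation is null-controllable. In the three cases the mode process and the control operators are the same.
\end{example}

\begin{example}[A moving blind spot]
Let $M$ be arbitrary. We cover it by finitely many open balls $B_j$ of small radius and set $\omega_j=M\setminus\overline{B_j}$, all rates being positive. No geodesic stays in a small ball, so (G) holds. Since $\overline{\omega_j}\cap B_j=\emptyset$, (D) holds too. At each instant, the control acts on a proportion of $M$ as close to $1$ as we wish. Nevertheless, no admissible control steers a nonzero state of the Schr\"odinger equation to zero.
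\end{example}

\begin{example}[Tori]
Let $M=\R^d/\mathbb Z^d$ and $m=2$. Suppose that all rates are positive and that no region is dense. We do not assume (G). The deterministic equation is exactly controllable in every time from every nonempty open set (see \cite{Jaffard,AM}). So, if $\bigcap_j\omega_j\ne\emptyset$, the switched system is null-controllable by a deterministic control supported in this intersection. If $\bigcap_j\overline{\omega_j}=\emptyset$, it is never null-controllable, by Theorem \ref{nec}. Apart from the case where only the closures meet, null-controllability is thus equivalent to the existence of a permanently actuated open set.
\end{example}

\section{Conclusions and Perspectives}\label{S5}

Under (G) and (D), we have determined for which orders $m\ge1$ the system \eqref{sys} is approximately controllable and for which it is null-controllable. The two mechanisms found in \cite{GM} are both present. Below order $2$, the jumps allow dual solutions to hide, whatever the controllability properties of the frozen systems. Above order $2$, geometric control in each mode is enough. At order $2$, dual solutions can be made arbitrarily hard to observe but cannot be hidden completely, and this separates approximate from exact null-controllability.

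Several cases are not covered. We do not know the answer for the Schr\"odinger equation when the regions have a common open part from which the deterministic equation is not exactly controllable, as may happen on the sphere. We also do not know whether (G) can be dropped from Theorem \ref{suf} on tori. Our obstruction uses all the transitions of the chain, and a sparse transition graph may lead to different conditions. Finally, it would be interesting to know whether $\log\log\KK(T,\varepsilon)/\log\log(1/\varepsilon)$ converges as $\varepsilon\to0$ when $m=2$, and to express the limit in terms of the geodesic flow.

\end{document}
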